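\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\LARGE\bf The smallest possible bias of the ratio of the random sum of squares to the square of the random sum for tail index below one}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.5cm}

\textbf{Abstract:} Let $T_{N(t)}$ be the sum of the squares of $N(t)$ i.i.d.\ positive random variables divided by the square of their sum, where the counting process $N$ is independent of the summands. For a Pareto-type law with index $\alpha\in(0,1)$, the bias $\E T_{N(t)}-(1-\alpha)$ tends to zero as the sample grows. We determine how fast it can do so.

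Suppose first that $N$ has stationary independent increments, mean $mt$ and finite variance. Then, for every law of the summands, the absolute bias is at least $\exp\{-(c_\alpha+o(1))(mt)^{1/(1+\alpha)}\}$ along a sequence of times. The constant $c_\alpha$ is explicit. Up to scale, exactly one law attains it, and this law is carried by the squared zeros of a Bessel function.

Suppose next that we know only that $|N(t)-t|\le w(t)$, where $w$ is nondecreasing and $O(t^\theta)$ for some $\theta<1$. If $\int^\infty t^{-1/(1+\alpha)}w(t)^{-1}dt$ diverges, the same bound holds with $m=1$, and the extremal law is the same. If the integral converges, we construct a Pareto-type law and such a process for which the bias is exactly zero at all large times.

\section{Introduction}

Consider i.i.d.\ random variables $X_1,X_2,\ldots$ with a law $F$ on $(0,\infty)$, and an independent counting process $\{N(t);\,t\ge0\}$ in which batch arrivals are allowed. Put $T_0:=0$ and:
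\[
T_n:=\frac{X_1^2+\cdots+X_n^2}{(X_1+\cdots+X_n)^2},\qquad n\ge1.
\]
The law $F$ is of \textit{Pareto-type} with index $\alpha$ if its tail is regularly varying with index $-\alpha$. Ladoucette and Teugels~\cite{LT} study the limit laws of $T_{N(t)}$ for such $F$ when $N(t)/t$ has a positive limit in distribution. In the range $0<\alpha<1$, which is assumed from now on, no normalization is needed. The limit is then the one found for non-random sample sizes by Logan et al.~\cite{LMRS}, and its mean is $1-\alpha$. We call:
\[
B(t):=\E T_{N(t)}-(1-\alpha)
\]
the \textit{bias}. Up to sign, it is the bias of $1-T_{N(t)}$ as an estimator of $\alpha$.

The closest earlier result is due to Fuchs et al.~\cite{FJT}, who show that $\E T_n\to1-\alpha$ characterizes the Pareto-type laws with index $\alpha$. Higher moments are treated by Albrecher and Teugels~\cite{AT} and, for mixed Poisson sample sizes, by Ladoucette~\cite{L}. Chistyakov and G\"otze~\cite{CG} prove the converse theorem for convergence in distribution, and Matsui et al.~\cite{MMW} study the moments of the limits for dependent data. For ordinary sums outside the normal domain of attraction of a stable law, B\"orgers and Greengard~\cite{BG} give best-case bounds on the speed of convergence. We know of no published bound on the bias that applies to all $F$.

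For a positive stable law one has $\E T_n=1-\alpha+\alpha/n$. We ask how far this can be improved by the choice of $F$ and $N$. Define:
\[
\kappa:=\frac1{1+\alpha},\qquad C_\alpha:=\frac{4^\alpha}{\Gamma(1-\alpha)},\qquad
c_\alpha:=(1+\alpha)\left(\frac{C_\alpha}{\alpha^\alpha}\right)^{\kappa},
\]
and measure the decay of the bias by:
\begin{equation}\label{rho}
\rho:=\liminf_{t\to\infty,\ t\in\mathbb N}\ t^{-\kappa}\log\frac1{|B(t)|}\in[0,\infty].
\end{equation}
Restricting $t$ to the integers only strengthens the lower bounds on the bias. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{-\alpha}$, and let $F_\alpha$ be the law with:
\begin{equation}\label{bessel}
\Prob[X_1=j_k^2]=p_k:=\frac{\alpha\,4^{1+\alpha}}{\Gamma(1-\alpha)^2\,j_k^{2+2\alpha}\,J_{1-\alpha}(j_k)^2},\qquad k\ge1.
\end{equation}

Theorem~\ref{th1} concerns processes with stationary independent increments, mean $mt$ and finite variance. It states that $\rho\le c_\alpha m^\kappa$ for every $F$, with equality exactly when $F$ is $F_\alpha$ up to scale. For instance, $c_{1/2}=3\pi^{-1/3}$, and the optimal law for $\alpha=1/2$ gives mass $8/(\pi^2k^2)$ to each odd square $k^2$.

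Theorems~\ref{th2} and~\ref{th3} concern arbitrary counting processes with $|N(t)-t|\le w(t)$, where $w$ is nondecreasing and $O(t^\theta)$ for some $\theta<1$. Here an integral test decides between two outcomes. Take $w(t)=t^{\alpha/(1+\alpha)}(1+\log t)^p$ as an example. For $0\le p\le1$ we still have $\rho\le c_\alpha$, with the same extremal law. For $p>1$ a suitable pair $(F,N)$ has no bias at all from some time on. These windows are much narrower than the fluctuations of a Poisson process.

Several tools come from elsewhere. The integral formula for $\E T_n$ and its treatment by Karamata's theorem are those of~\cite{FJT}. Lemma~\ref{half} is a result of the type found in Levinson~\cite{Lev}. Lemma~\ref{extremal} is in substance the extremal case of Krein's extension problem for $1-C|\xi|^{2\alpha}$ on an interval; see Gneiting et al.~\cite{GSS} for this circle of ideas. The nodes and weights in~\eqref{bessel} also occur in the expansion of fractional Brownian motion by Dzhaparidze and van Zanten~\cite{DZ}. We prove both lemmas in the form needed. The main new step is Proposition~\ref{key}, which passes from a sparse set of values of the bias to the Laplace transform of $F$ without losing the constant in the exponent. Its use of an almost holomorphic Laplace transform is in the spirit of Malgrange and Ramis~\cite{MR}.

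Section~\ref{prelim} collects the lemmas and Section~\ref{main} contains the theorems. Section~\ref{appl} turns to the sample coefficient of variation, and Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}

We write $\psi(\lambda):=1-\E e^{-\lambda X_1}$ for $\Re\lambda>0$. Powers and logarithms take their principal values. The letter $M$ denotes a finite constant that may change from line to line. For $A>0$ let $\chi(A):=(1+\alpha)(A/\alpha)^{\alpha\kappa}$. Differentiation gives:
\begin{equation}\label{legendre}
\min_{v>0}\,(tv+Av^{-1/\alpha})=\chi(A)t^\kappa,\qquad
\max_{t>0}\,(\chi(A)t^\kappa-tv)=Av^{-1/\alpha}.
\end{equation}
We also have:
\begin{equation}\label{chi}
\chi\big(a(mC_\alpha)^{1/\alpha}\big)=a^{\alpha\kappa}c_\alpha m^\kappa,\qquad a,m>0.
\end{equation}

The following form of the Phragm\'en--Lindel\"of principle is used twice. Let $G$ be bounded and holomorphic in $0<\arg z<\omega$, where $\omega\le\pi$, and continuous up to the positive axis. If $G(x)=O(e^{-x^\beta})$ on that axis, with $0<\beta<1$, then:
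\begin{equation}\label{PL}
|G(z)|\le M\exp\{-|z|^\beta\sin(\beta(\omega-\arg z))\}.
\end{equation}
To see this, apply the usual principle to $G(z)\exp(\ii e^{-\ii\beta\omega}z^\beta)$.

\begin{lemma}\label{half}
Let $G$ be bounded and holomorphic in $\Re z>0$. Let $0<x_1<x_2<\cdots$ satisfy $\inf_k(x_{k+1}-x_k)>0$ and $\sum1/x_k=\infty$. If $G(x_k)=O(e^{-cx_k})$ with $c>0$, then $|G(z)|\le Me^{-c\Re z}$.
\end{lemma}

\begin{proof}
Let $c_0$ be the supremum of those $a\ge0$ for which $G(z)e^{az}$ is bounded, and suppose that $c_0<c$. By the maximum principle all these functions are bounded by $\sup|G|$, so $G(z)e^{c_0z}$ is bounded too. Replace $G$ by this function and $c$ by $c-c_0$. We reach a contradiction by showing that $G(z)e^{cz/8}$ is bounded.

By keeping every $r$th point, for a large $r$, we may assume that $x_1$ and all gaps are at least $p:=24/c$. Given $x>0$, choose a finite set $I$ of indices with $x_k\ge2x$ for $k\in I$ and $c/16\le\sum_I1/x_k\le c/8$. The product:
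\[
P(z):=\prod_{l\in I}\frac{x_l-z}{x_l+z}
\]
satisfies $|P(x)|\le e^{-cx/8}$. For $k\in I$ we have:
\[
\frac1{2x_k|P'(x_k)|}=\prod_{l\in I,\ l\ne k}\frac{x_l+x_k}{|x_l-x_k|}\le e^{cx_k/2}\,e^{6x_k/p}=e^{3cx_k/4}.
\]
Indeed, a factor with $x_l\ge2x_k$ is at most $1+4x_k/x_l$. If $n$ of the remaining points lie on one side of $x_k$, they contribute at most $(3x_k/p)^n/n!\le e^{3x_k/p}$. Hence $\sum_I|G(x_k)|/(x_k|P'(x_k)|)$ is bounded independently of $x$. The function:
\[
\frac{G(z)}{P(z)}-\sum_{k\in I}\frac{G(x_k)}{P'(x_k)(z-x_k)}
\]
is bounded and holomorphic. Since $|P|=1$ on the imaginary axis, the maximum principle bounds it independently of $x$. Taking $z=x$ and using $|x-x_k|\ge x_k/2$ gives $|G(x)|\le Me^{-cx/8}$. The Phragm\'en--Lindel\"of principle in the two quadrants now shows that $G(z)e^{cz/8}$ is bounded.
\end{proof}

The next lemma says how closely $\psi$ can follow a pure power.

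\begin{lemma}\label{extremal}
\begin{itemize}
\item[$(a)$] Formula~\eqref{bessel} defines a Pareto-type probability law with index $\alpha$. Let $\psi_\alpha$ be its function $\psi$. Then $\psi_\alpha(\lambda)-C_\alpha\lambda^\alpha$ and each of its derivatives are $O(e^{-a/\lambda})$ as $\lambda\downarrow0$, for every $a<1$.
\item[$(b)$] If a law on $[0,\infty)$ satisfies:
\begin{equation}\label{flat}
\psi(\lambda)=C_\alpha\lambda^\alpha+O(e^{-a/\lambda})\quad\text{as}\quad\lambda\downarrow0
\end{equation}
for every $a<1$, then it is $F_\alpha$. No law satisfies~\eqref{flat} with $a>1$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The facts on Bessel functions used here are in Watson~\cite{W}. The function:
\[
s(z):=\Gamma(1+\alpha)C_\alpha\,z^{-\alpha}\frac{I_\alpha(\sqrt z)}{I_{-\alpha}(\sqrt z)}
\]
is meromorphic in the plane. It satisfies $s(0)=1$ and $s(-y^2)=\Gamma(1+\alpha)C_\alpha y^{-2\alpha}J_\alpha(y)/J_{-\alpha}(y)$. Its poles are simple and lie at the points $-j_k^2$. The identities:
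\[
J_\alpha(y)J_{-\alpha}'(y)-J_\alpha'(y)J_{-\alpha}(y)=-\frac{2\sin\pi\alpha}{\pi y},\qquad J_{-\alpha}'(j_k)=-J_{1-\alpha}(j_k)
\]
show that the residues are $p_kj_k^2$. By Hankel's expansions, $s(z)=O(|z|^{-\alpha})$ on the circles $|z|^{1/2}=(k+1/4-\alpha/2)\pi$. The residue theorem therefore gives $s(z)=\sum_kp_kj_k^2/(z+j_k^2)$. Taking $z=0$ yields $\sum p_k=1$.

The Laplace transform of $\psi_\alpha$ is $s(z)/z$. That of $\psi_\alpha(\lambda)-C_\alpha\lambda^\alpha$ is thus:
\[
-\Gamma(1+\alpha)C_\alpha\,\frac{2\sin\pi\alpha}{\pi}\,\frac{K_\alpha(\sqrt z)}{z^{1+\alpha}I_{-\alpha}(\sqrt z)}=O\big(e^{-2\Re\sqrt z}\big),\qquad\Re z\ge1.
\]
Differentiate the inversion formula $r$ times and take the line $\Re z=\lambda^{-2}$. The $r$th derivative is then bounded by $Me^{1/\lambda}\int|z|^re^{-2\Re\sqrt z}|dz|$. On this line $\Re\sqrt z\ge\max(1/\lambda,\sqrt{|z|/2})$, which gives the estimate. By Karamata's Tauberian theorem (Corollary 8.1.7 of~\cite{BGT}), the tail of $F_\alpha$ is asymptotic to $C_\alpha x^{-\alpha}/\Gamma(1-\alpha)$.

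$(b)$ Attach an independent symmetric sign to $\sqrt{X_1}$. Let $\mu$ be the resulting law minus the corresponding law for $F_\alpha$, and let $\hat\mu$ be its Fourier transform. Then:
\[
\psi_\alpha(\lambda)-\psi(\lambda)=\int e^{-\lambda y^2}\mu(dy)=\frac1{\sqrt{\pi\lambda}}\int_0^\infty e^{-u/\lambda}\,\hat\mu(2\sqrt u)\,\frac{du}{\sqrt u}.
\]
If a Laplace transform is $O(e^{-az})$ as $z\to+\infty$, its density vanishes almost everywhere on $(0,a)$. This classical fact also follows from Lemma~\ref{half} and the Paley--Wiener theorem. Hence $\hat\mu=0$ on $[-2,2]$. Moreover $\int|y|^\alpha|\mu|(dy)<\infty$, because $\Prob[X_1>x]\le2\psi(1/x)=O(x^{-\alpha})$ for both laws.

Let $h$ be entire, of exponential type at most $2$, and $O((1+|y|)^\alpha)$ on the real line. For $0<\epsilon<1/2$, the Paley--Wiener theorem shows that $h((1-2\epsilon)y)\,(\sin(\epsilon y)/(\epsilon y))^4$ is the Fourier transform of an integrable function supported by $[-2,2]$. Its $\mu$-integral is therefore zero, and dominated convergence gives $\int h\,d\mu=0$.

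Take $h(y)=(y^\alpha J_{-\alpha}(y))^2$. This is an even entire function of type $2$. On the real line it is nonnegative and $O((1+|y|)^{2\alpha-1})$, and it vanishes only at the points $\pm j_k$. It follows that $X_1\in\{j_1^2,j_2^2,\ldots\}$ almost surely. Using $h(y)/(y^2-j_k^2)^2$ instead of $h$ shows that the mass at $j_k^2$ is $p_k$.

Finally, suppose that~\eqref{flat} holds with $a>1$. The mixture of the law of $aX_1$, with weight $a^{-\alpha}$, and of the point mass at $0$ satisfies~\eqref{flat} with remainder $O(e^{-1/\lambda})$. So it equals $F_\alpha$. This is impossible, since $F_\alpha$ has no atom at $0$.
\end{proof}

We now express the bias as a Laplace transform. Say that $N$ satisfies \textit{condition} (I) if:
\[
\E z^{N(t)}=q(z)^t\ \text{ for } t\in\mathbb N,\qquad m:=q'(1)\in(0,\infty),\qquad q''(1)<\infty.
\]
This covers the deterministic case $q(z)=z$, the Poisson process, and compound Poisson processes whose batch sizes have finite variance. Condition (I) is assumed in the rest of this section.

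Put $L(u):=-\log q(1-u)$. In any sector $|\arg u|\le\omega<\pi/2$ this function is holomorphic for small $u\neq0$, with $L(u)=mu+O(|u|^2)$ and $L'(u)\to m$ as $u\to0$. The function $V:=L\circ\psi$ is an increasing bijection from $(0,\infty)$ onto $(0,v_\infty)$, where $v_\infty:=-\log q(0)\le\infty$. Define $f$ and $g$ by:
\begin{equation}\label{fg}
f(V(\lambda)):=-\frac{\lambda\psi''(\lambda)}{\psi'(\lambda)}-(1-\alpha),\qquad g(t):=\int_0^\infty f(v)e^{-tv}dv,
\end{equation}
with $f(v):=0$ for $v\ge v_\infty$. Neither function changes when $X_1$ is rescaled. Note that $f+1-\alpha\ge0$ and that:
\begin{equation}\label{ode}
\frac{d}{d\lambda}\log\big(\lambda^{1-\alpha}\psi'(\lambda)\big)=-\frac{f(V(\lambda))}{\lambda}.
\end{equation}

\begin{lemma}\label{repr}
For every $F$ we have $\int_0^\infty|f(v)|e^{-v}dv\le2$ and:
\[
B(t)=tg(t)-(1-\alpha)q(0)^t,\qquad t\in\mathbb N.
\]
If $F=F_\alpha$, then $g(t)=O(e^{-ct^\kappa})$ as $t\to\infty$ for every $c<c_\alpha m^\kappa$.
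\end{lemma}

\begin{proof}
The identity $x^{-2}=\int_0^\infty\lambda e^{-\lambda x}d\lambda$ gives:
\begin{equation}\label{mean}
\E T_n=-n\int_0^\infty\lambda\psi''(\lambda)(1-\psi(\lambda))^{n-1}d\lambda.
\end{equation}
Average over $n=N(t)$ and use the derivative of $\E(1-\psi(\lambda))^{N(t)}=e^{-tV(\lambda)}$. This yields:
\[
\E T_{N(t)}=t\int_0^{v_\infty}(f(v)+1-\alpha)e^{-tv}dv.
\]
Since $0\le T_n\le1$, the first two claims follow.

For $F_\alpha$ we have $V(\lambda)\sim mC_\alpha\lambda^\alpha$. Lemma~\ref{extremal}$(a)$ then gives $f(v)=O(\exp(-Av^{-1/\alpha}))$ as $v\downarrow0$ for every $A<(mC_\alpha)^{1/\alpha}$. The part of $g(t)$ coming from $v$ bounded away from $0$ is exponentially small. The rest is bounded by means of~\eqref{legendre} and~\eqref{chi}.
\end{proof}

\begin{lemma}\label{cont}
\begin{itemize}
\item[$(a)$] Assume that $\lambda\psi'(\lambda)/\psi(\lambda)\to\alpha$ as $\lambda\downarrow0$, and put $\phi:=\alpha\pi/10$. For some $\delta>0$, the function $f$ has a bounded holomorphic extension to a neighborhood of:
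\[
\Delta:=\{0<|v|\le\delta,\ |\arg v|\le\phi\}.
\]
\item[$(b)$] Assume that $\psi(\lambda)=C\lambda^\alpha+O(\exp(-\lambda^{-\gamma}))$ as $\lambda\downarrow0$, with $C>0$ and $0<\gamma<1$, and put $\eta:=\gamma/4$. For some $\delta_1>0$, the function $f$ has a bounded holomorphic extension to:
\[
\Omega:=\{0<|v|<\delta_1,\ |\arg v|<\alpha\pi/2-|v|^\eta\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ The function $\psi$ is regularly varying at $0$ with index $\alpha$, and $|\psi(z)|\le4\psi(|z|)$ for $\Re z>0$. By Vitali's theorem, $\psi(rz)/\psi(r)\to z^\alpha$ locally uniformly as $r\downarrow0$, together with all derivatives. Hence $\lambda V'/V\to\alpha$ and $\lambda\psi''/\psi'\to\alpha-1$ as $\lambda\to0$ in $|\arg\lambda|\le\pi/4$.

So the derivative of $\zeta\mapsto\log V(e^\zeta)$ is within $\alpha/2$ of $\alpha$ on a half-strip $\{\Re\zeta<-R,\ |\Im\zeta|<\pi/4\}$. The map is therefore injective there. It sends each disc of radius $\pi/4$ in the half-strip onto a set containing the disc of radius $\alpha\pi/8$ about the image of the center. Thus $V^{-1}$ is holomorphic for small $v$ with $|\arg v|<\alpha\pi/8$, and~\eqref{fg} gives the extension.

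$(b)$ The function $(\psi(\lambda)-C\lambda^\alpha)/(1+\lambda)$ is bounded in $\Re\lambda>0$. Apply~\eqref{PL} to it in the variable $1/\lambda$, with $\omega=\pi/2$, and use conjugation. This shows that $\psi(\lambda)-C\lambda^\alpha=O(|\lambda|^p)$ for every $p$ as $\lambda\to0$ in $|\arg\lambda|<\pi/2-|\lambda|^{\gamma/2}$. By Cauchy's estimates the same holds for its derivatives in $D:=\{|\arg\lambda|<\pi/2-|\lambda|^{\gamma/3}\}$. Hence, as $\lambda\to0$ in $D$:
\[
V(\lambda)=mC\lambda^\alpha\big(1+O(|\lambda|^\alpha)\big),\qquad\lambda\psi''(\lambda)/\psi'(\lambda)\to\alpha-1.
\]
For $v\in\Omega$ let $\lambda_v:=(v/(mC))^{1/\alpha}$. If $\delta_1$ is small, the set $|\log(\lambda/\lambda_v)|\le|v|^\eta/2$ lies in $D$. On it, the equation $V(\lambda)=v$ reads $\alpha\log(\lambda/\lambda_v)+O(|v|)=0$. By Rouch\'e's theorem there is exactly one root, and it is simple. This root is holomorphic in $v$ and real for real $v$, so~\eqref{fg} again gives the extension.
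\end{proof}

In the situation of Lemma~\ref{cont}$(a)$, integrate along the lower side of $\Delta$ to define:
\[
g_+(t):=\int_0^{\delta e^{-\ii\phi}}f(v)e^{-tv}dv.
\]
This entire function is bounded in $0\le\arg t\le\pi/2+\phi$. By Cauchy's theorem, $g_+(t)-g(t)$ decays exponentially as $t\to+\infty$.

\begin{lemma}\label{inv}
In this situation, assume that $|g_+(t)|\le M\exp(-a\Re t^\beta)$ for $0\le\arg t\le\pi/2$, where $a>0$ and $0<\beta<1$. Then, for every $a'\in(0,a)$:
\[
|f(v)|\le M\exp(sv-a's^\beta),\qquad s\ge1,\quad0<v<\delta/2.
\]
\end{lemma}

\begin{proof}
Cauchy's formula gives:
\[
f(v)=\frac1{2\pi\ii}\int_{\partial\Delta}f(u)\,\frac{e^{s(v-u)}}{u-v}\,du.
\]
The arc contributes $O(e^{sv-s\delta\cos\phi})$, and the contributions of the two sides have equal modulus. On the lower side, write:
\[
\frac{e^{s(v-u)}}{u-v}=\int_s^{s+\ii Y}e^{t(v-u)}dt+\frac{e^{(s+\ii Y)(v-u)}}{u-v}.
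\]
The last term tends to $0$ boundedly as $Y\to\infty$. So the integral over this side is at most $e^{sv}\int_0^\infty|g_+(s+\ii y)|dy$ in modulus. It remains to note that $\Re(s+\ii y)^\beta\ge\max(s^\beta,y^\beta\cos(\beta\pi/2))$, where the first bound follows from the concavity of $\log\cos$.
\end{proof}

\section{The Smallest Bias of $T_{N(t)}$}\label{main}

Both lower bounds rest on the following Tauberian result, in which nothing is assumed about $F$.

\begin{prop}\label{key}
Assume condition {\rm(I)}. Let $1\le t_1<t_2<\cdots$ be real numbers such that, for some $\theta<1$:
\begin{equation}\label{points}
t_{k+1}-t_k=O(t_k^\theta),\qquad\inf_k\,(t_{k+1}^\kappa-t_k^\kappa)>0,\qquad\sum_kt_k^{-\kappa}=\infty.
\end{equation}
Suppose that $g(t_k)=O(\exp(-ct_k^\kappa))$ with $c>0$. Then $X_1$ can be rescaled so that $\psi(\lambda)\sim C_\alpha\lambda^\alpha$ as $\lambda\downarrow0$. After this rescaling, \eqref{flat} holds for every $a>0$ with $a^{\alpha\kappa}c_\alpha m^\kappa<c$.
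\end{prop}

\begin{proof}
\textit{Step 1: a rough bound for $g$.} Fix $0<\beta<\min(1/2,1-\theta)$, so that $\beta<\kappa$. For large $t$ put $r:=\lceil t^\beta\rceil$. By~\eqref{points} we can pick points $s_1,\ldots,s_r$ among the $t_k$ with:
\[
\frac{(2l-1)t}{20r}\le s_l-t\le\frac{2lt}{20r}.
\]
Then $|t-s_l|\le t/10$ and $|s_l-s_{l'}|\ge|l-l'|t/(20r)$. Interpolate $g$ at these points. The moduli of the Lagrange basis polynomials at $t$ add up to at most:
\[
\sum_{l=1}^r\frac{(2r)^{r-1}}{(l-1)!\,(r-l)!}=\frac{(4r)^{r-1}}{(r-1)!}\le e^{4r}.
\]
On the circle $|u-t|=t/2$ we have $|g(u)|\le2$ and $|u-s_l|\ge2t/5$. Hermite's formula thus bounds the interpolation error at $t$ by $2\cdot4^{-r}$. Hence:
\begin{equation}\label{rough}
|g(t)|\le2\cdot4^{-r}+Me^{4r-ct^\kappa}=O(e^{-t^\beta}).
\end{equation}

\textit{Step 2: continuation of $f$.} Since $tg(t)\to0$, Karamata's Tauberian theorem applies to the nonnegative function $f+1-\alpha$. Its integral over $(0,v)$ is therefore asymptotic to $(1-\alpha)v$ as $v\downarrow0$. As $L'\to m$, this means that:
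\[
\psi(\lambda)-\lambda\psi'(\lambda)=-\int_0^\lambda u\psi''(u)du\sim(1-\alpha)\psi(\lambda).
\]
So Lemma~\ref{cont}$(a)$ applies. By~\eqref{rough} and~\eqref{PL} with $\omega=\pi/2+\phi$, we have $|g_+(t)|\le M\exp(-|t|^\beta\sin\beta\phi)$ in the first quadrant. Lemma~\ref{inv} with $s=1/v$ gives $f(v)=O(\exp(-a'v^{-\beta}))$ for some $a'>0$.

The function $V$ is regularly varying at $0$ with index $\alpha$. Two integrations of~\eqref{ode} therefore show that $\psi(\lambda)=C\lambda^\alpha+O(\exp(-\lambda^{-\gamma}))$, with $C>0$ and $\gamma=\alpha\beta/2$. Rescale $X_1$ so that $C=C_\alpha$. By Lemma~\ref{cont}$(b)$, the function $f$ is bounded and holomorphic in $\Omega$.

\textit{Step 3: a bounded holomorphic substitute for $g$.} Put $\sigma:=(1-\kappa)/3$ and $\epsilon:=\sigma\eta$, so that $1-\sigma-\epsilon>\kappa$. For large $R$ define:
\[
W:=\left\{|t|>R,\ \kappa|\arg t|<\frac\pi2-\frac{|t|^{-\epsilon}}\alpha\right\},\qquad u(t):=|t|^{-\sigma}e^{-\ii\alpha\kappa\arg t}.
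\]
For $t\in W$ we have $|\arg u(t)|<\alpha\pi/2-|u(t)|^\eta$, so the segment $(0,u(t)]$ lies in $\Omega$. Also $\arg(tu(t))=\kappa\arg t$, whence $\Re(tu(t))\ge\frac12|t|^{1-\sigma-\epsilon}$. The function:
\[
h(t):=\int_0^{u(t)}f(v)e^{-tv}dv
\]
is thus smooth and bounded on $W$, and:
\[
\bar\partial h(t)=f(u(t))\,e^{-tu(t)}\,\bar\partial u(t)=O\big(\exp(-\tfrac12|t|^{1-\sigma-\epsilon})\big).
\]
It follows that $e^{ct^\kappa}\bar\partial h(t)$ is bounded and integrable on $W$, so its Cauchy transform is bounded. Since $1/(\pi t)$ is a fundamental solution of $\bar\partial$, the function:
\[
\tilde h(t):=h(t)-\frac{e^{-ct^\kappa}}{\pi}\iint_W\frac{e^{c\tau^\kappa}\,\bar\partial h(\tau)}{t-\tau}\,d\Re\tau\,d\Im\tau
\]
is holomorphic on $W$. It is also bounded, because $\Re t^\kappa>0$ there.

Let $t$ be large with $0\le\arg t\le\pi/2$. Join $u(t)$ to $\delta e^{-\ii\phi}$ by an arc of the circle $|v|=|t|^{-\sigma}$ followed by a radial segment. Along this path $\arg(tv)$ lies between $\kappa\arg t$ and $\arg t-\phi$, hence in a fixed compact subinterval of $(-\pi/2,\pi/2)$. By Cauchy's theorem, $h(t)-g_+(t)=O(\exp(-|t|^{1-\sigma}/M))$. Therefore:
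\begin{equation}\label{close}
\tilde h(t)-g_+(t)=O\big(e^{-c\Re t^\kappa}\big)\quad\text{as}\quad|t|\to\infty,\quad0\le\arg t\le\pi/2.
\end{equation}
In particular $\tilde h(t_k)=O(\exp(-ct_k^\kappa))$.

\textit{Step 4: the sharp bound.} Let $p(z):=z+z^{1-\epsilon}$. For $\Re z>0$ we have $\Re p(z)\ge|z|^{1-\epsilon}\sin(\epsilon\pi/2)$. Thus $\pi/2-|\arg p(z)|\ge|p(z)|^{-\epsilon}/M$ when $|z|$ is large. Since $(1+\alpha)\epsilon>\epsilon$, it follows that $p(z)^{1+\alpha}\in W$ on some half-plane $\Re z>R'$. On that half-plane:
\[
G(z):=\tilde h\big(p(z)^{1+\alpha}\big)
\]
is bounded and holomorphic. For large $k$ define $x_k>0$ by $p(x_k)=t_k^\kappa$. These points are separated, and $x_k\le t_k^\kappa$. Hence $\sum1/x_k=\infty$ and $G(x_k)=O(e^{-cx_k})$. After a translation, Lemma~\ref{half} gives $|G(z)|\le Me^{-c\Re z}$.

For large $t$ in the first quadrant, Rouch\'e's theorem provides $z=t^\kappa(1+o(1))$ with $p(z)=t^\kappa$. As $|\arg t^\kappa|\le\kappa\pi/2$, we have $\Re z\sim\Re t^\kappa$. By~\eqref{close}, the hypothesis of Lemma~\ref{inv} now holds with exponent $\kappa$ and every constant smaller than $c$. Choosing $s$ as the maximizer in~\eqref{legendre}, we obtain:
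\[
f(v)=O\big(\exp(-Av^{-1/\alpha})\big)\quad\text{as}\quad v\downarrow0,\qquad\text{whenever }\chi(A)<c.
\]
Finally, $V(\lambda)\sim mC_\alpha\lambda^\alpha$. By~\eqref{chi}, $f(V(\lambda))=O(e^{-a/\lambda})$ for every $a$ in the stated open range. Two integrations of~\eqref{ode} give~\eqref{flat} in the same range.
\end{proof}

\paragraph{Case 1: independent increments.}

Recall the rate $\rho$ defined in~\eqref{rho}.

\begin{theo}\label{th1}
Let $\alpha\in(0,1)$ and let $N$ satisfy condition {\rm(I)}. For every law $F$ on $(0,\infty)$:
\[
\rho\le c_\alpha m^{1/(1+\alpha)}.
\]
Equality holds if and only if a positive multiple of $X_1$ has the law $F_\alpha$.
\end{theo}

\begin{proof}
Suppose that $\rho\ge c_\alpha m^\kappa$. The integers $t_k:=\lceil k^{1+\alpha}\rceil$ satisfy~\eqref{points}. Since $q(0)<1$, Lemma~\ref{repr} gives $g(t_k)=O(\exp(-ct_k^\kappa))$ for every $c<\rho$. By Proposition~\ref{key}, a multiple of $X_1$ satisfies~\eqref{flat} whenever $a^{\alpha\kappa}c_\alpha m^\kappa<\rho$. This includes all $a<1$, so the multiple has the law $F_\alpha$ by Lemma~\ref{extremal}$(b)$. If $\rho>c_\alpha m^\kappa$, it includes some $a>1$, which the same lemma excludes.

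Conversely, Lemma~\ref{repr} shows that $\rho\ge c_\alpha m^\kappa$ when $F=F_\alpha$.
\end{proof}

\paragraph{Case 2: narrow windows.}

We now drop condition (I). Let $w:[1,\infty)\to(0,\infty)$ be nondecreasing, and assume only that:
\begin{equation}\label{window}
|N(t)-t|\le w(t)\quad\text{almost surely, for all large } t.
\end{equation}
Let $g$ be formed with $q(z)=z$ and put $b(t):=tg(t)$. This function is continuous on $[1,\infty)$, and $b(n)=\E T_n-(1-\alpha)$ at the integers.

\begin{theo}\label{th2}
Let $\alpha\in(0,1)$. Let $w$ be nondecreasing, with $w(t)=O(t^\theta)$ for some $\theta<1$, and assume that:
\begin{equation}\label{test}
\int_1^\infty\frac{dt}{t^{1/(1+\alpha)}\,w(t)}=\infty.
\end{equation}
Then $\rho\le c_\alpha$ for every law $F$ on $(0,\infty)$ and every counting process satisfying~\eqref{window}. Equality holds if and only if a positive multiple of $X_1$ has the law $F_\alpha$.
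\end{theo}

\begin{proof}
For large $s$ we have $B(s)=\E\,b(N(s))$. By the intermediate value theorem, $B(s)=b(s')$ for some real $s'$ with $|s'-s|\le w(s)$.

We may assume that $\theta\ge1-\kappa$. For large $i$ put $w_i:=\lceil\max(w(2^{i+1}),2^{i(1-\kappa)})\rceil$, so that $w_i=O(2^{i\theta})$. Consider the integers:
\[
s=2^i+4lw_i,\qquad1\le l\le2^i/(4w_i)-1,
\]
and list all the corresponding points $s'$ as $t_1<t_2<\cdots$. A gap that starts in $[2^i,2^{i+1}]$ has length at least $2w_i$ and at most $Mw_{i+1}$. This gives the first two conditions in~\eqref{points}. The points in $[2^i,2^{i+1}]$ contribute to $\sum t_k^{-\kappa}$ at least a constant multiple of:
\[
\min\big(1,\ 2^{i(1-\kappa)}/w(2^{i+1})\big).
\]
By~\eqref{test} and the monotonicity of $w$, these numbers have an infinite sum. So~\eqref{points} holds.

Since $s'\sim s$, we have $g(t_k)=O(\exp(-ct_k^\kappa))$ for every $c<\rho$. If $\rho\ge c_\alpha$, Proposition~\ref{key} and Lemma~\ref{extremal}$(b)$ show as before that $\rho=c_\alpha$ and that $F$ is $F_\alpha$ up to scale. Conversely, for $F_\alpha$ the identity $B(s)=b(s')$ and Lemma~\ref{repr} give $\rho\ge c_\alpha$.
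\end{proof}

\paragraph{Case 3: wide windows.}

As soon as~\eqref{test} fails, there is no lower bound of any kind.

\begin{theo}\label{th3}
Let $\alpha\in(0,1)$, let $w$ be nondecreasing, and assume that the integral in~\eqref{test} is finite. Then there are an absolutely continuous Pareto-type law $F$ with index $\alpha$ and an independent counting process satisfying~\eqref{window} such that, for all large real $t$:
\[
\E N(t)=t\qquad\text{and}\qquad\E T_{N(t)}=1-\alpha.
\]
\end{theo}

\begin{proof}
We construct $F$ so that $b(n)$ changes sign in every window. Since $\kappa>1/2$, the integral stays finite if $w(t)$ is replaced by $\min(w(t),\sqrt t)$. So we assume that $w(t)\le\sqrt t$.

\textit{Step 1: the law.} Put $\nu(y):=y^\alpha/w(y^{1+\alpha}/2)$ for $y\ge2$. By assumption, $\int_2^\infty\nu(y)\,dy/y<\infty$. With a constant $K>0$ to be chosen later, define for $\Re\zeta>-1$:
\[
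H(\zeta):=\frac\zeta2+\sqrt{\zeta+1}+K\int_2^\infty\left(\frac y{\zeta+1+\ii y}+\ii\right)\nu(y)\,dy.
\]
The bracket equals $\ii(\zeta+1)/(\zeta+1+\ii y)$, so $H$ is well defined and holomorphic. The bracket has positive real part, so:
\begin{equation}\label{ReH}
\Re H(\zeta)\ge\tfrac12\Re\zeta+\sqrt{|\zeta|/2},\qquad\Re\zeta\ge0.
\end{equation}
In this half-plane $y/|\zeta+1+\ii y|\le2+|\zeta|$, so $H'$ and $H''$ grow at most polynomially. Dominated convergence gives $H'(\zeta)\to1/2$ as $\zeta\to\infty$ in $|\arg\zeta|\le\pi/3$. Hence $H(\zeta)\sim\zeta/2$ and $H''(\zeta)\to0$ in $|\arg\zeta|\le\pi/4$. For $x>0$ we have:
\begin{equation}\label{ImH}
\Im H'(x)=K\int_2^\infty\frac{2(x+1)y^2}{((x+1)^2+y^2)^2}\,\nu(y)\,dy.
\end{equation}

Let $E(\lambda):=(1+\lambda)^{-2}e^{-H(1/\lambda)}$. By~\eqref{ReH}, the functions $E$, $E'$ and $E''$ extend continuously to $\Re\lambda\ge0$, vanish at $0$, and are $O((1+|\lambda|)^{-2})$. Fourier inversion on the imaginary axis, with two integrations by parts, gives:
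\[
E(\lambda)=\int_0^\infty e^{-\lambda x}d_1(x)\,dx,\qquad|d_1(x)|\le M(1+x)^{-2},\qquad\int_0^\infty d_1(x)\,dx=0.
\]

Let $Y$ have the law $F_\alpha$, and let $U$ be independent of $Y$ and uniform on $(0,1)$. The density of $UY$ is $d_0(x)=\E[Y^{-1};Y>x]$. By the tail asymptotics of $F_\alpha$, it is at least $(1+x)^{-1-\alpha}/M$. So $d_0+\varepsilon\Re d_1$ is a probability density for small $\varepsilon>0$. Let $F$ be its law. For $\lambda>0$ we have:
\[
\psi(\lambda)=\int_0^1\psi_\alpha(u\lambda)\,du-\varepsilon\Re E(\lambda).
\]
With $C:=\kappa C_\alpha$, Lemma~\ref{extremal}$(a)$ gives:
\begin{equation}\label{pert}
\psi(\lambda)=C\lambda^\alpha-\varepsilon\Re E(\lambda)+O(e^{-0.9/\lambda})\quad\text{as}\quad\lambda\downarrow0,
\end{equation}
and this relation may be differentiated twice. By~\eqref{ReH}, each of $E$, $E'$ and $E''$ is $O(e^{-0.45/\lambda})$. In particular $\psi(\lambda)\sim C\lambda^\alpha$, so $F$ is of Pareto-type with index $\alpha$.

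\textit{Step 2: asymptotics of $b(n)$.} The operator $\mathcal D:=\lambda\,d^2/d\lambda^2+(1-\alpha)\,d/d\lambda$ annihilates $\lambda^\alpha$. By~\eqref{mean}:
\[
b(n)=-n\int_0^\infty\mathcal D\psi(\lambda)\,(1-\psi(\lambda))^{n-1}d\lambda.
\]
Fix $\lambda_0>0$ with $C\lambda_0^\alpha<1$. The range $\lambda>\lambda_0$ contributes an exponentially small amount. On $(0,\lambda_0)$ replace $-\mathcal D\psi$ by $\varepsilon\Re\mathcal DE$, and $1-\psi$ by $1-C\lambda^\alpha$. By~\eqref{pert}, the integrand changes by at most:
\[
Mn\exp\{-0.9/\lambda-(n-2)\min(\psi(\lambda),C\lambda^\alpha)\}.
\]
Let $s_0>0$ be the minimizer of $\varphi(s):=s/2+Cs^{-\alpha}$. It depends only on $\alpha$. Since $\min_s(0.9s+Cs^{-\alpha})>\varphi(s_0)$, there is $\gamma>\varphi(s_0)$ for which the substitution $\zeta=1/\lambda$ yields:
\begin{equation}\label{lin}
b(n)=\varepsilon n\Re\int_{1/\lambda_0}^\infty A(\zeta)e^{-\Phi_n(\zeta)}d\zeta+O(e^{-\gamma n^\kappa}).
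\end{equation}
Here:
\[
v(\zeta):=-\log(1-C\zeta^{-\alpha}),\qquad\Phi_n:=H+nv,\qquad A(\zeta):=\frac{e^{H(\zeta)}\,(\mathcal DE)(1/\zeta)}{\zeta^2(1-C\zeta^{-\alpha})}.
\]
The properties of $H$ give $A(\zeta)\sim\zeta/4$ as $\zeta\to\infty$ in $|\arg\zeta|\le\pi/4$.

Regard $n$ as a large real parameter. The functions $\varphi_n(s):=n^{-\kappa}\Phi_n(n^\kappa s)$ converge to $\varphi$ uniformly in a complex neighborhood of $s_0$, and $\varphi''(s_0)>0$. So $\varphi_n$ has a simple critical point $s_n\to s_0$, which depends smoothly on $n$. Put $\zeta_n:=n^\kappa s_n$.

On the real path of integration $\Re\varphi_n\ge\varphi$. For a small fixed $r>0$, the range $|s-s_0|\ge r$ is therefore negligible compared with $|e^{-\Phi_n(\zeta_n)}|=\exp\{-(\varphi(s_0)+o(1))n^\kappa\}$. Move the remaining interval to $[s_n-r,s_n+r]$. The two connecting segments are negligible as well, because $\varphi_n\to\varphi(s_0\pm r)>\varphi(s_0)$ on them. On the new interval:
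\[
\Re\{\varphi_n(s_n+x)-\varphi_n(s_n)\}\ge\varphi''(s_0)x^2/4.
\]
Rescale $x$ by $n^{-\kappa/2}$ and use dominated convergence. The integral in~\eqref{lin} is then seen to be asymptotic to a positive constant times $n^{3\kappa/2}e^{-\Phi_n(\zeta_n)}$. Hence there are $r_n>0$ such that, for integer $n$:
\begin{equation}\label{osc}
b(n)=r_n\{\cos\vartheta(n)+o(1)\},\qquad\vartheta(n):=\Im\Phi_n(\zeta_n).
\end{equation}

\textit{Step 3: the phase.} Since $\Phi_n'(\zeta_n)=0$, we have $\vartheta'(n)=\Im v(\zeta_n)$, which tends to $0$. Write $\zeta_n=x_n+\ii y_n$, so that $x_n\sim s_0n^\kappa$ and $y_n=o(n^\kappa)$. On the segment from $x_n$ to $\zeta_n$ we have, uniformly, $n^\kappa\Phi_n''\to\varphi''(s_0)$ and $nv'\to-\alpha Cs_0^{-1-\alpha}=-1/2$. Integrating along this segment gives:
\[
0=\Im\Phi_n'(\zeta_n)=\Im H'(x_n)+y_nn^{-\kappa}\{\varphi''(s_0)+o(1)\},\qquad\Im v(\zeta_n)=-\frac{y_n}{2n}\{1+o(1)\}.
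\]
Thus:
\[
\vartheta'(n)\sim\frac{n^{\kappa-1}\Im H'(x_n)}{2\varphi''(s_0)}.
\]
Restrict the integral~\eqref{ImH} to $n^\kappa/2\le y\le n^\kappa$, where $\nu(y)\ge2^{-\alpha}n^{1-\kappa}/w(n/2)$. This gives $\vartheta'(n)\ge c'K/w(n/2)$ for large $n$, where $c'>0$ depends only on $\alpha$. Take $K:=20/c'$.

For large $t$, the phase then increases by at least $20$ over each of the intervals $(t-w(t),t)$ and $(t,t+w(t))$. Its increments between consecutive integers tend to $0$. By~\eqref{osc}, each of the two intervals contains integers $n$ and $n+1$ with $b(n)>0\ge b(n+1)$.

\textit{Step 4: the counting process.} Let $n_1<n_2<\cdots$ be all the integers with $b(n_k)>0\ge b(n_k+1)$. Note that $n_{k+1}\ge n_k+2$. Let $Z_k$ take the values $n_k$ and $n_k+1$, with the probabilities that make $\E\,b(Z_k)=0$. Put $\tau_k:=\E Z_k$ and let $\xi_k$ be uniform on $(\tau_k,\tau_{k+1})$. Take all these variables independent of each other and of the $X_i$. Define:
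\[
N(t):=0\ \text{ for } t<\xi_1,\qquad N(t):=Z_{k+1}\ \text{ for } \xi_k\le t<\xi_{k+1}.
\]
This is a counting process. For $k\ge2$ and $\tau_k\le t\le\tau_{k+1}$, it equals $Z_{k+1}$ with probability $(t-\tau_k)/(\tau_{k+1}-\tau_k)$, and $Z_k$ otherwise. Hence $\E N(t)=t$ and $B(t)=0$. By Step 3, both $Z_k$ and $Z_{k+1}$ are within $w(t)$ of $t$ when $t$ is large.
\end{proof}

\section{Applications to Risk Measures}\label{appl}

For a sample of non-random size $n$, the sample coefficient of variation $\widehat{\mathrm{CoVar}}_n$ is the empirical standard deviation divided by the sample mean. Its square equals $nT_n-1$.

\begin{cor}
Let $\alpha\in(0,1)$. For every law $F$ on $(0,\infty)$:
\[
\limsup_{n\to\infty}\ n^{-\kappa}\log\left|\E\,\widehat{\mathrm{CoVar}}_n^{\,2}-(1-\alpha)n+1\right|\ge-c_\alpha,
\]
with equality exactly for $F_\alpha$ and its rescalings. This remains true if $n$ is restricted to the integers $\lceil k^{1+\alpha}\rceil$.
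\end{cor}

\begin{proof}
The expression inside the absolute value is $nb(n)$. Apply Theorem~\ref{th1} with $q(z)=z$, and note that its proof uses only the stated integers.
\end{proof}

One might expect that a law tuned to the mean is poor for the variance or for higher moments. This does not happen.

\begin{cor}
If $F=F_\alpha$, then for every integer $k\ge1$ and every $c<c_\alpha$, the moment $\E T_n^k$ differs from its limit by $O(e^{-cn^\kappa})$.
\end{cor}

\begin{proof}
Expand the $k$th power of the sum of squares and argue as for~\eqref{mean}. For $n\ge k$, this writes $\E T_n^k$ as a linear combination, with coefficients free of $n$, of the terms:
\[
\frac{n!}{(n-r)!}\int_0^\infty\lambda^{2k-1}\prod_{l=1}^r|\psi^{(2k_l)}(\lambda)|\,(1-\psi(\lambda))^{n-r}d\lambda,
\]
where $k_l\ge1$ and $k_1+\cdots+k_r=k$. The function $\lambda^{2k-1}\prod_l|\psi^{(2k_l)}|$ is integrable, since $T_r\le1$. By Lemma~\ref{extremal}$(a)$ it is a constant multiple of $\psi^{r-1}\psi'$, up to an error $O(e^{-a/\lambda})$ as $\lambda\downarrow0$, for every $a<1$. The main term does not depend on $n$, because:
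\[
\frac{n!}{(n-r)!}\int_0^1u^{r-1}(1-u)^{n-r}du=(r-1)!.
\]
The error is estimated as in Lemma~\ref{repr}.
\end{proof}

For non-random sample sizes, $c_\alpha$ is therefore also the optimal constant for the largest error among the first $k$ moments, and $F_\alpha$ is again the only optimal law up to scale.

\section{Conclusion}\label{concl}

For $\alpha\in(0,1)$, the convergence of $\E T_{N(t)}$ to $1-\alpha$ has a fastest possible rate under condition (I), and also within the windows of Theorem~\ref{th2}. In both settings we have found the exponent, the constant and the unique optimal law. The integral test~\eqref{test} marks exactly the width of the window at which this restriction disappears and the bias can be removed altogether.

Since $0\le T_{N(t)}\le1$, our lower bounds also apply to the Kolmogorov distance in Theorem~1 of~\cite{LT}, although we claim sharpness only for moments. General mixed Poisson and renewal processes are not covered by our hypotheses.

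\end{document}
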